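# A sharp curvature threshold for stochastic DCA, with application to projected Finito/MISO

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic DC algorithm (SDCA) of Le Thi, Le, Phan and Tran for minimizing $G-\frac1n\sum_i h_i$ with independent uniform batches of size $b<n$. Its convergence theorem assumes that every $h_i$ is strongly convex. We determine how far this assumption can be weakened. From the convexity modulus $a\ge0$ of $G$ and the moduli $\mu_i\in\mathbb R$ of the $h_i$ we define an effective modulus $\rho^*$. If all $\mu_i$ equal $\mu$, then

$$\rho^*=\mu+a\,\frac{\sqrt{n^2-b}-(n-b)}{\sqrt{n^2-b}+(n-b)}.$$

If $\rho^*>0$ and the objective is bounded below, all limit points are almost surely critical, and we obtain a residual bound whose constant is optimal when $a>0$. If $\rho^*<0<a$, there is a constrained problem in dimension $2b+8$ on which SDCA almost surely returns to a noncritical point infinitely often. For equal moduli and $a>0$ we also settle the case $\rho^*=0$, and show that if $\mu<-ab/n$, a single problem defeats every rule for choosing batches of size $b$.

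## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=G(x)-H(x)\Big\},\qquad G=\frac1n\sum_{i=1}^n g_i,\quad H=\frac1n\sum_{i=1}^n h_i, \tag{1}$$

where $G$ is proper, lower semicontinuous and convex, and may include the indicator $\chi_\Omega$ of a convex set. Sample average approximations and learning problems with nonconvex penalties have this form.

The DC algorithm (DCA) linearizes $H$ at the current point and minimizes the resulting convex function. If $G$ and $h_i$ have convexity moduli $a$ and $\mu_i$, a step $\delta$ decreases $F$ by at least $\frac12(a+\bar\mu)\|\delta\|^2$, where $\bar\mu=\frac1n\sum_i\mu_i$ (Pham Dinh and Le Thi, 1997). This estimate remains valid for negative $\mu_i$, so curvature in $G$ can compensate for nonconvexity of $H$. Sharp worst-case analyses of DCA are given by Abbaszadehpeivasti et al. (2024) and, allowing weakly convex $H$, by Rotaru et al. (2025).

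For large $n$, Le Thi et al. (2020) proposed SDCA, which stores a linearization of each $h_i$ and refreshes only $b$ of them per iteration. Assuming $\min_i\mu_i>0$, they proved that almost surely the values converge, the steps are square summable, and the limit points are critical.

SDCA is closely related to Finito/MISO (Defazio et al., 2014; Mairal, 2015). The nonconvex analyses of Mairal (2015) and Latafat et al. (2022) also use surrogates that majorize the components. Qian et al. (2019) dispense with majorization and allow much longer steps, for smooth unconstrained problems. The variance-reduced versions of DCA in Le Thi et al. (2022) and Nguyen et al. (2025) likewise need smoothness of the sampled components. To our knowledge, no sharp curvature condition has been published for SDCA on the general model (1).

We give such a condition in terms of an *effective modulus* $\rho^*$, which takes the place of $a+\bar\mu$.

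- If $\rho^*>0$, the three conclusions of Le Thi et al. hold, together with a residual bound (Theorem 1).
- If $\rho^*<0<a$, all three can fail with probability one (Theorem 3).
- If $a>0$, the constant in the residual bound is optimal, including in the original setting $\min_i\mu_i>0$ (Theorem 4).

For equal moduli, $\rho^*=\theta a+\mu$, where $\theta\sim b/(2n-b)$ as $n\to\infty$. Thus sampling preserves the curvature of the $h_i$ but discounts that of $G$ by the factor $\theta$. In this case we also treat the threshold itself (Theorem 2), and show that no sampling rule achieves a factor above $b/n$ (Theorem 5).

The upper bound uses a quadratic storage function in the sense of Willems (1972), as Hu et al. (2017) did for Finito under strong convexity. The lower bounds follow the interpolation viewpoint of Taylor et al. (2017). Hu and Ouyang (2026) use trees of iterates to realize worst cases of stochastic gradient descent. Our construction has to control SDCA for all time and all sequences of batches, in a dimension independent of $n$.

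Section 2 contains the convergence results and Section 3 the lower bounds. Section 4 applies them to projected Finito/MISO, and Section 5 concludes. The construction is given in the Appendix.

## 2. Convergence of stochastic DCA

We first fix the notation. For $\mu\in\mathbb R$, a function $h$ is *$\mu$-convex* if $h-\frac\mu2\|\cdot\|^2$ is convex. We then put $\partial h(x)=\partial(h-\frac\mu2\|\cdot\|^2)(x)+\mu x$.

Fix $a\ge0$ and $\mu_1,\dots,\mu_n\in\mathbb R$. A *problem* is an instance of (1) in which $G$ is $a$-convex, each $h_i$ is finite and $\mu_i$-convex, and $\alpha^*:=\inf F>-\infty$. A point $x$ is *critical* if $\partial G(x)\cap\partial H(x)\ne\emptyset$.

Let $I=\{1,\dots,n\}$ and $1\le b<n$. A *batch* is a subset of $I$ of size $b$.

> **Algorithm 1: SDCA** (Le Thi et al., 2020)
>
> Take $x^0\in\operatorname{dom}G$ and $s_0=I$. For $l=0,1,\dots$:
>
> 1. For $i\in s_l$, set $x_i^l=x^l$ and take $v_i^l\in\partial h_i(x^l)$. For $i\notin s_l$, set $(x_i^l,v_i^l)=(x_i^{l-1},v_i^{l-1})$.
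> 2. With $v^l=\frac1n\sum_i v_i^l$, take $x^{l+1}\in\arg\min_x\{G(x)-\langle v^l,x\rangle\}$.
> 3. Draw a batch $s_{l+1}$.

We assume that the subproblems have solutions, which is automatic if $a>0$, and that all choices are determined by the batches already drawn. Unless stated otherwise, the batches are independent and uniform. Let $\mathcal F_l=\sigma(s_1,\dots,s_{l-1})$ and

$$\delta_l=x^{l+1}-x^l,\qquad e_i^l=x^l-x_i^{l-1},\qquad Q_l=\frac1n\sum_i\|e_i^l\|^2.$$

The quantity $Q_l$ is a criticality residual. Indeed, $v^{l-1}\in\partial G(x^l)$ is an average of subgradients of the $h_i$ taken at mean squared distance $Q_l$ from $x^l$.

### 2.1. The effective modulus

A bar over a vector indexed by $I$ denotes its average. Put

$$p=\frac bn,\quad q=1-p,\quad \nu=\frac{n-b}{n(n-1)},\quad \kappa=(n-b-1)\nu,\quad \varphi(t)=\frac{(1-t)(1-\kappa t)}{1-\kappa}.$$

Here $\kappa$ is the probability that a batch misses two given indices. We have $q-\kappa=b\nu$ and $q^2-\kappa=p\nu$. Define

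$$\rho^*=\sup\Big\{\min_{i}\Big(\mu_i-\frac{u_i+\nu u_i^2}{c}\Big)\ :\ c>0,\ u\in\mathbb R^n,\ \varphi(\bar u)\le ca\Big\}. \tag{2}$$

**Lemma 1.** *Let $R=\sqrt{n^2-b}$ and $\theta=\dfrac{R-(n-b)}{R+(n-b)}$. Then*

$$\theta a+\min_i\mu_i\ \le\ \rho^*\ \le\ \theta a+\bar\mu .$$

*In particular, $\rho^*=\theta a+\mu$ if all $\mu_i$ equal $\mu$.*

*Proof.* With $k=n-b$ we have $\nu=k/(R^2-k)$ and $1-\kappa=(R^2-k^2)/(R^2-k)$. Comparing coefficients gives

$$\theta\varphi(t)+t+\nu t^2=\frac{\theta}{1-\kappa}\big(1+\nu(R+1)t\big)^2. \tag{3}$$

For feasible $(c,u)$, Jensen's inequality and (3) bound the minimum in (2) by

$$\bar\mu-(\bar u+\nu\bar u^2)/c\le\bar\mu+\theta\varphi(\bar u)/c\le\bar\mu+\theta a.$$

If $a>0$, the choice

$$u_i=t^*:=-\frac1{\nu(R+1)},\qquad c=\frac{\varphi(t^*)}a \tag{4}$$

gives the value $\theta a+\min_i\mu_i$. If $a=0$, take $u_i=1$ and let $c\to\infty$. ∎

For example, $\theta=n-\sqrt{n^2-1}$ when $b=1$.

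The next identity explains the form of (2). Given $e\in(\mathbb R^d)^n$ and a batch $s$, let $e'$ be obtained from $e$ by setting the entries in $s$ to zero. For $u\in\mathbb R^n$, put

$$m(e)=\frac1n\sum_i u_ie_i,\qquad J(e)=\frac1n\sum_i u_i\|e_i\|^2-\kappa\|m(e)\|^2,$$

$$Z(e,s)=\kappa\|m(e)\|^2-\|m(e')\|^2+\frac\nu n\sum_{i\in s}u_i^2\|e_i\|^2 .$$

**Lemma 2.** *Let $\delta\in\mathbb R^d$, $e_i^+=e_i'+\delta$ and $r=(1-\kappa\bar u)\delta+(1-\kappa)m(e')$. Then*

$$J(e^+)-J(e)+\varphi(\bar u)\|\delta\|^2+\frac1n\sum_{i\in s}(u_i+\nu u_i^2)\|e_i\|^2=\frac{\|r\|^2}{1-\kappa}+Z(e,s).$$

*Moreover, $\mathbb E\,Z(e,s)=0$ for a uniform batch $s$.*

*Proof.* Let $t=1-\kappa\bar u$. Then $J(e^+)=J(e')+2t\langle m(e'),\delta\rangle+t\bar u\|\delta\|^2$ and $\varphi(\bar u)+t\bar u=t^2/(1-\kappa)$. Completing the square gives

$$J(e^+)+\varphi(\bar u)\|\delta\|^2=\frac1n\sum_{i\notin s}u_i\|e_i\|^2-\|m(e')\|^2+\frac{\|r\|^2}{1-\kappa},$$

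and the identity follows. A batch misses one given index with probability $q$ and two with probability $\kappa$. Hence

$$\mathbb E\|m(e')\|^2=\kappa\|m(e)\|^2+\frac{q-\kappa}{n^2}\sum_iu_i^2\|e_i\|^2 .$$

Since $q-\kappa=b\nu$, we get $\mathbb EZ=0$. ∎

### 2.2. Positive effective modulus

**Theorem 1.** *If $\rho^*>0$, then SDCA has the following properties on every problem.*

*a) The sequence $\{F(x^l)\}$ converges almost surely.*

*b) Almost surely $\sum_l\|x^{l+1}-x^l\|^2<\infty$, and*

$$\sum_{l\ge1}\mathbb E\,Q_l\le\frac{2n}{b\,\rho^*}\big(F(x^0)-\alpha^*\big). \tag{5}$$

*c) Almost surely, all limit points of $\{x^l\}$ are critical.*

*Proof.* We start from the surrogate used by Le Thi et al.,

$$T^l(x)=G(x)-\frac1n\sum_i\big[h_i(x_i^l)+\langle v_i^l,x-x_i^l\rangle\big],$$

which here need not majorize $F$. The numbers

$$D_i^l=h_i(x^l)-h_i(x_i^{l-1})-\langle v_i^{l-1},e_i^l\rangle-\tfrac{\mu_i}2\|e_i^l\|^2$$

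are nonnegative, and

$$T^{l-1}(x^l)=F(x^l)+\frac1n\sum_i\Big(D_i^l+\frac{\mu_i}2\|e_i^l\|^2\Big). \tag{6}$$

Since $x^{l+1}$ minimizes the $a$-convex function $T^l$, we have $T^0(x^1)\le F(x^0)-\frac a2\|\delta_0\|^2$ and, for $l\ge1$,

$$T^l(x^{l+1})\le T^{l-1}(x^l)-\frac1n\sum_{i\in s_l}\Big(D_i^l+\frac{\mu_i}2\|e_i^l\|^2\Big)-\frac a2\|\delta_l\|^2. \tag{7}$$

Take a feasible pair $(c,u)$ in (2) with value $\gamma\ge0$, and set

$$\Psi_l=T^{l-1}(x^l)-\frac{J(e^l)}{2c}.$$

As $c\mu_i\ge u_i$, (6) gives $\Psi_l\ge F(x^l)\ge\alpha^*$. Lemma 2 with $e=0$ gives $\Psi_1\le F(x^0)$.

Now apply Lemma 2 to $(e^l,s_l,\delta_l)$, for which $e^+=e^{l+1}$, and denote its vector $r$ by $r_l$. With (7) we obtain

$$\Psi_{l+1}=\Psi_l-Y_l-\frac{Z(e^l,s_l)}{2c},\qquad Y_l\ge\frac1n\sum_{i\in s_l}\Big(D_i^l+\frac\gamma2\|e_i^l\|^2\Big)+\frac{\|r_l\|^2}{2c(1-\kappa)}.$$

Each of these random variables takes finitely many values. Thus $\Psi_l-\alpha^*+\sum_{k=1}^{l-1}Y_k$ is a nonnegative martingale. It converges almost surely, and $\sum_l\mathbb EY_l\le F(x^0)-\alpha^*$. Consequently,

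$$p\sum_{l\ge1}\mathbb E\Big[\frac1n\sum_iD_i^l+\frac\gamma2Q_l\Big]\le F(x^0)-\alpha^*, \tag{8}$$

and almost surely

$$\{\Psi_l\}\text{ converges},\qquad D_i^l\to0,\qquad r_l\to0,\qquad Z(e^l,s_l)\to0. \tag{9}$$

a) Choose $\gamma>0$. Then (8) gives $e^l\to0$ almost surely. Hence $\Psi_l-F(x^l)\to0$ by (6) and (9), and $F(x^l)$ converges.

b) Letting $\gamma$ approach $\rho^*$ in (8) proves (5). Moreover, $Q_{l+1}\ge p\|\delta_l\|^2$, because $e_i^{l+1}=\delta_l$ for $i\in s_l$.

c) Suppose $e^l\to0$ and $x^{l_k}\to x^*$. Then $x_i^{l_k-1}\to x^*$ for all $i$. Each $\partial h_i$ is locally bounded and has a closed graph, so along a subsequence $v_i^{l_k-1}\to v_i^*\in\partial h_i(x^*)$. Since $v^{l_k-1}\in\partial G(x^{l_k})$, we get $\frac1n\sum_iv_i^*\in\partial G(x^*)\cap\partial H(x^*)$. ∎

By Lemma 1, this contains the case $\min_i\mu_i>0$.

### 2.3. The threshold case

DCA can fail at its own threshold $a+\mu=0$: for $G=-H=\frac a2x^2$ it maps $x$ to $-x$. SDCA behaves differently.

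**Theorem 2.** *Let $a>0$ and $\mu_i=-\theta a$ for all $i$. On every problem, statements a) and c) of Theorem 1 hold, and $x^{l+1}-x^l\to0$ almost surely.*

*Proof.* Take $(c,u)$ as in (4). Then $\gamma=0$ and (9) holds. By the preceding proof, it suffices to show that $e^l\to0$ almost surely.

We use the following fact. If $f_l(s)$ is $\mathcal F_l$-measurable for each batch $s$ and $f_l(s_l)\to0$ almost surely, then $\max_s|f_l(s)|\to0$ almost surely. This follows from Lévy's conditional Borel–Cantelli lemma, since $\mathbb P(|f_l(s_l)|>\epsilon\mid\mathcal F_l)\ge\binom nb^{-1}$ whenever the maximum exceeds $\epsilon$.

By (9) and this fact, $\max_s|Z(e^l,s)|\to0$. In particular $Z(e^{l+1},s_l)\to0$. With $z_l=\frac1n\sum_{i\notin s_l}e_i^l$,

$$\frac{Z(e^{l+1},s_l)}{(t^*)^2}=\kappa\|z_l+\delta_l\|^2-\|z_l+q\delta_l\|^2+p\nu\|\delta_l\|^2=-(1-\kappa)\|z_l\|^2-2b\nu\langle z_l,\delta_l\rangle .$$

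Since $r_l\to0$ and $t^*<0$, we have $\delta_l=\beta z_l+o(1)$ for a constant $\beta>0$. The last display therefore forces $z_l\to0$.

Applying the fact again gives $\max_s\|\sum_{i\notin s}e_i^l\|\to0$. The indicator vectors of the subsets of size $n-b$ span $\mathbb R^n$, so $e^l\to0$. ∎

## 3. Lower bounds

Throughout this section $a>0$. We first find scalar trajectories that are unfavorable for (6) and (7). We then construct problems on which SDCA follows them.

### 3.1. Prescribing the iterates

Fix integers $N\ge0$ and $M\ge1$. We consider words whose letters are batches or the set $I$. A word is *complete* if it has the form $Is_1\cdots s_NI^M$ with batches $s_1,\dots,s_N$. Let $\mathcal W$ consist of all prefixes of complete words, including the empty word $\varnothing$, and the words $Is_1\cdots s_kI$ with $0\le k<N$.

A *plan* is a function $y:\mathcal W\to\mathbb R$ that vanishes at $\varnothing$ and at all complete words.

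Let $w=s_0\cdots s_{|w|-1}\in\mathcal W$, and let $y_k$ be the value of $y$ at its prefix of length $k$. The times $k$ with $i\in s_k$ cut $[0,|w|]$ into intervals $[k,k']$. Let $B_i(w)$ be the sum of $(y_{k'}-y_k)^2$ over these intervals, and put

$$B(w)=\frac1n\sum_iB_i(w),\qquad C(w)=a\sum_{k=1}^{|w|}(y_k-y_{k-1})^2+\frac1n\sum_i\mu_iB_i(w).$$

Thus $C(w)/2$ is the decrease of $F$ that (6) and (7) would guarantee along the trajectory $(y_k)$. Expectations of functions of $w$ refer to a uniformly random complete word.

**Lemma 3.** *For every $\gamma>\rho^*$ there are $N$, $M$ and a plan such that $\mathbb E\,C<\gamma\,\mathbb E\,B$.*

*Proof.* It suffices to obtain the inequality for the words $Is_1\cdots s_N$, without prescribing the final value of $y$. Indeed, returning from a value $y$ to $0$ in $M$ equal steps changes $C-\gamma B$ by $(a+\bar\mu-\gamma)y^2/M$, which tends to zero. On the remaining words we put $y=0$.

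Suppose that $\mathbb E[C-\gamma B]\ge0$ for all $N$ and all such $y$. Fix $\gamma'\in(\rho^*,\gamma)$ and let $\tilde\mu_i=\mu_i-\gamma'$. Some $\tilde\mu_i$ is negative, by Lemma 1. If $y(I)=1$, then $B\ge p$, so

$$\mathbb E[C-\gamma'B]\ge p(\gamma-\gamma')>0. \tag{10}$$

We minimize the left side by dynamic programming. For $e\in\mathbb R^n$, let

$$J_0(e)=\frac1n\sum_i\tilde\mu_ie_i^2,\qquad J_{N+1}(e)=pJ_0(e)+\mathbb E\min_{\delta\in\mathbb R}\big\{a\delta^2+J_N(e'+\delta\mathbf 1)\big\}.$$

By induction, $J_N$ is a quadratic form and $a+J_N(\mathbf 1)$ is the minimum of the left side of (10) for the horizon $N$. This number is at least $p(\gamma-\gamma')$, so the minimum defining $J_{N+1}$ is attained and is again quadratic.

Taking $\delta=0$ shows that $J_1\le J_0$, hence $J_{N+1}\le J_N$ for all $N$. It also shows that

$$\mathbb E\,(J_0-J_N)(\mathbf 1')\le J_0(\mathbf 1)-J_{N+1}(\mathbf 1)\le J_0(\mathbf 1)+a .$$

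The positive semidefinite forms $J_0-J_N$ thus increase and are bounded on the vectors $\mathbf 1'$, which span $\mathbb R^n$. Therefore $J_N(e)\to e^\top Pe$ for a symmetric matrix $P$.

Put $z=P\mathbf 1$, $S=\sum_iz_i$, $\alpha=a+S>0$ and $\widetilde P=P-zz^\top/\alpha$. In the limit, the recursion reads

$$P_{ij}=\kappa\widetilde P_{ij}\quad(i\ne j),\qquad P_{ii}=p\tilde\mu_i/n+q\widetilde P_{ii}.$$

Let $\beta=1/((1-\kappa)\alpha)$. The first equation says that for some diagonal matrix $D$,

$$\widetilde P=D-\beta zz^\top,\qquad P=D-\kappa\beta zz^\top .$$

From $P\mathbf 1=z$ we get $D_{ii}=tz_i$, where $t=1+\kappa\beta S$. The second equation becomes

$$\tilde\mu_i=t\,nz_i+\nu\beta(nz_i)^2 .$$

As some $\tilde\mu_i$ is negative, $t\ne0$. Set $c=\beta/t^2$ and $u_i=\beta nz_i/t$. Then $u_i+\nu u_i^2=c\tilde\mu_i$. Moreover, $1-\kappa\bar u=1/t$ and $1-\bar u=a/(\alpha t)$, so $\varphi(\bar u)=ca$. Hence $(c,u)$ is feasible in (2) with value $\gamma'>\rho^*$, a contradiction. ∎

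A plan that raises $F$ on average may still lower it for some batches, and $F$ must be bounded below. We therefore repeat the plan at a scale adapted to the current value of $F$, as in proportional betting (Kelly, 1956).

Given a plan and $\epsilon>0$, put

$$\Gamma(w)=\tfrac12\big(C(w)+\epsilon B(w)\big)+\epsilon|w|.$$

For large $K$, $\sigma\in(0,1)$ and a complete word $w$, let $\xi(w)$ be the integer determined by

$$\sigma^2\Big(1-\frac{\Gamma(w)+\epsilon}K\Big)<\sigma^{2\xi(w)}\le1-\frac{\Gamma(w)+\epsilon}K . \tag{11}$$

**Proposition 1.** *Fix a plan and $\epsilon>0$. For all sufficiently large $K$, all $\sigma\in(0,1)$ and all $\eta>0$, there are a problem in dimension $2b+8$ and distinct points $x(j,w)$, $j\in\{0,1,\dots\}$, $w\in\mathcal W$, with the following properties.*

*a) $G=\frac a2\|\cdot\|^2+\chi_\Omega$ for a compact convex set $\Omega$, and $\alpha^*\ge0$.*

*b) The first coordinate of $x(j,w)$ is $\sigma^jy(w)$, and $|F(x(j,w))-\sigma^{2j}(K-\Gamma(w))|\le\eta\sigma^{2j}$.*

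*c) Each $h_i$ is quadratic near $x(j,w)$. If $w$ is a prefix of a complete word, this point is not critical.*

*d) For every sequence of batches, SDCA started at $x(j,\varnothing)$ runs in rounds. A round at level $j$ begins when all stored points equal $x(j,\varnothing)$. The next iterates are $x(j,I),x(j,Is_1),\dots,x(j,Is_1\cdots s_N)$, where $s_1,\dots,s_N$ are the next $N$ batches. The iterate then passes through*

$$x(j,Is_1\cdots s_NI^t)\quad(t=0,\dots,M)\qquad\text{and}\qquad x(j^+,\varnothing),$$

*staying at each of these points until every index has been drawn there. Here $j^+=\max\{j+\xi(Is_1\cdots s_NI^M),0\}$ is the level of the next round.*

The proof is in the Appendix. By a) and c), the subgradients and subproblem solutions along these runs are unique, so the examples do not depend on tie-breaking.

### 3.2. Uniform sampling

Under uniform sampling, every round ends almost surely, and the complete words of successive rounds are independent and uniform. The levels therefore satisfy $j_{k+1}=\max\{j_k+\xi_k,0\}$ with bounded i.i.d. increments $\xi_k$.

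**Theorem 3.** *If $a>0$ and $\rho^*<0$, there are a problem in dimension $2b+8$ with compact feasible set and a noncritical point $x^0$ such that, almost surely,*

*a) $\{F(x^l)\}$ does not converge;*

*b) $\|x^{l+1}-x^l\|$ does not tend to zero;*

*c) $x^l=x^0$ for infinitely many $l$.*

*Proof.* Apply Lemma 3 with $\gamma=0$, and take $\epsilon$ so small that $\mathbb E[\Gamma+\epsilon]<0$. For large $K$,

$$\mathbb E\log\big(1-(\Gamma+\epsilon)/K\big)>0.$$

For $\sigma$ close to $1$, (11) then gives $\mathbb E\log\sigma^{2\xi}>0$, that is, $\mathbb E\xi<0$. Apply Proposition 1 with $\eta=\epsilon/4$ and start at $x^0=x(0,\varnothing)$.

By the strong law of large numbers, the level returns to $0$ infinitely often. This proves c). In every round at level $0$, the step from $x(0,w)$ to $x(j^+,\varnothing)$ lowers $F$ by at least $\epsilon-2\eta>0$, by (11) and Proposition 1b). This step is one of finitely many nonzero vectors. Statements a) and b) follow. ∎

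**Theorem 4.** *Let $a>0$ and $\gamma>\rho^*>0$. There are a problem in dimension $2b+8$ and a starting point for which*

$$\sum_{l\ge1}\mathbb E\,Q_l>\frac{2n}{b\,\gamma}\big(F(x^0)-\alpha^*\big).$$

*Thus the constant in (5) is optimal.*

*Proof.* Take the plan of Lemma 3. We have $\mathbb EB>0$, since otherwise $C\ge0$ on all complete words. Choose $\epsilon$ so that $\mathbb E[\Gamma+\epsilon]<\gamma\,\mathbb EB/2$, and take $K$ large. By (11), for $\sigma$ close to $1$,

$$\beta:=\mathbb E\sigma^{2\xi}>1-\frac{\gamma\,\mathbb EB}{2K}.$$

Hence there are $k_0$ and $\eta>0$ such that $\mathbb EB\sum_{k=0}^{k_0}\beta^k>2(K+\eta)/\gamma$.

Apply Proposition 1 and start at $x(j_0,\varnothing)$ with $j_0\ge k_0\max|\xi|$. Then $\mathbb E\sigma^{2j_k}=\sigma^{2j_0}\beta^k$ for $k\le k_0$.

In a round with word $w$, each interval counted in $B_i(w)$ corresponds to a distinct update of the stored point $x_i$. Keeping only first coordinates, we get

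$$p\sum_{l\ge1}\mathbb EQ_l=\mathbb E\sum_{l\ge1}\frac1n\sum_{i\in s_l}\|e_i^l\|^2\ge\mathbb EB\sum_{k=0}^{k_0}\mathbb E\sigma^{2j_k}>\frac2\gamma\,\sigma^{2j_0}(K+\eta).$$

Finally, $F(x^0)-\alpha^*\le\sigma^{2j_0}(K+\eta)$. ∎

### 3.3. Arbitrary sampling

The next result covers adaptive, greedy and shuffled choices of the batches.

**Theorem 5.** *Let $a>0$ and $\mu_i=\mu<0$ for all $i$.*

*a) If $\mu<-ab/n$, there are a problem in dimension $2b+8$ with $C^\infty$ functions $h_i$, a starting point, and a finite set of noncritical points that contains all iterates for every sequence of batches.*

*b) If $\mu>-ab/n$, $b$ divides $n$, and the batches run cyclically through a partition of $I$, then on every problem $\sum_l\|x^{l+1}-x^l\|^2<\infty$ and all limit points are critical.*

*Proof.* a) Put $y(Is_1\cdots s_k)=k+1$ for $0\le k\le N$, and return to $0$ in $M=(N+1)^2$ equal steps. Put $y=0$ on the remaining words.

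For the word $Is_1\cdots s_N$ there are $n+bN$ intervals in all, of total length $n(N+1)$. By the Cauchy–Schwarz inequality, every complete word satisfies

$$C(w)\le a(N+1)+\mu\frac{n(N+1)^2}{n+bN}+(a+\mu).$$

The right side is negative for large $N$. For small $\epsilon$ we then have $\Gamma+\epsilon<0$, and hence $\xi\le0$, on all complete words. A run started at $x(0,\varnothing)$ therefore stays at level $0$. It visits only the finitely many noncritical points listed in Proposition 1d).

To make $h_i$ smooth, convolve it with an even mollifier of sufficiently small support. This preserves $\mu$-convexity. By Proposition 1c), it also preserves the gradients at these points.

b) Summing (7) and using (6) gives

$$F(x^l)\le F(x^0)-\frac a2\sum_{k=0}^{l-1}\|\delta_k\|^2-\frac\mu2\Big[Q_l+\frac1n\sum_{k=1}^{l-1}\sum_{i\in s_k}\|e_i^k\|^2\Big].$$

For fixed $i$, the vectors $e_i^k$ in the bracket are sums over disjoint blocks of at most $n/b$ steps. The bracket is therefore at most $\frac nb\sum_{k<l}\|\delta_k\|^2$. Since $a+\mu n/b>0$, the steps are square summable. Hence $e^l\to0$, and the proof of Theorem 1c) applies. ∎

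Since $\theta<b/n$, there is a range $-ab/n<\mu<-\theta a$ in which uniform sampling can fail while, for $b$ dividing $n$, the cyclic order always has critical limit points.

## 4. Application to projected Finito/MISO

Consider minimizing $\frac1n\sum_if_i$ over a closed convex set $\Omega$ on which it is bounded below. Assume that each $\frac L2\|\cdot\|^2-f_i$ is finite and convex. This covers sums of an $L$-smooth loss and a concave penalty, as well as finite minima of $L$-smooth losses.

For $\rho>0$, take

$$g_i=\frac\rho2\|\cdot\|^2+\chi_\Omega,\qquad h_i=\frac\rho2\|\cdot\|^2-f_i .$$

Le Thi et al. (2020) use a similar decomposition, with $\rho>L$, for logistic regression. At points of differentiability, SDCA becomes

$$x^{l+1}=\operatorname{Proj}_\Omega\Big(\frac1n\sum_i\Big[x_i^l-\frac1\rho\nabla f_i(x_i^l)\Big]\Big).$$

**Corollary 1.** *Under uniform sampling, all limit points are almost surely critical on every such problem if and only if*

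$$\rho\ge\frac L2\Big(1+\frac{n-b}{\sqrt{n^2-b}}\Big).$$

*If $\rho<nL/(n+b)$, there are such a problem and a starting point for which no sequence of batches produces a critical limit point.*

*Proof.* Here $a=\rho$ and $\mu_i=\rho-L$, so $\rho^*=(1+\theta)\rho-L$. Apply Theorems 1, 2, 3 and 5a). By Proposition 1a), the examples have the required form, with $f_i=\frac\rho2\|\cdot\|^2-h_i$. ∎

For $b=1$, the longest admissible step $1/\rho$ is therefore $(1+n-\sqrt{n^2-1})/L$. By contrast, Qian et al. (2019) allow steps of order $n^{1/3}/L$ for unconstrained $L$-smooth sums. Their gain does not extend to constrained problems with only an upper curvature bound. Our examples are not logistic regression problems, and narrower classes may admit longer steps.

## 5. Conclusion

The effective modulus (2) marks the limit of the convergence theorem for SDCA on the general model (1). For $a>0$, a positive value guarantees almost sure criticality and gives the optimal residual constant, while a negative value allows almost sure failure. With equal moduli, the curvature of $G$ counts with weight exactly $\theta$ under uniform sampling, and with weight at most $b/n$ under any rule. We have not settled the case $\rho^*=0$ with unequal moduli, nor the threshold in dimensions below $2b+8$.

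## Appendix. Proof of Proposition 1

The first coordinate will carry the plan. The other coordinates are very small, and they record the batches so that only the intended point solves each subproblem.

For a nonempty word $w\in\mathcal W$, let $\tau_i(w)$ be the prefix preceding the last letter that contains $i$. It exists because the first letter is $I$. We begin with a lemma based on the moment curve argument for neighborly polytopes (Gale, 1963).

**Lemma 4.** *There are an injective map $\Phi:\mathcal W\to\mathbb R^{2b+3}$ with first coordinate $1$, numbers $S_i(w)$ with $S_i(\varnothing)=0$, and linear forms $\hat\ell_{i,w}$ such that, for $w'\ne\varnothing$,*

$$\hat\pi_i(w',w):=S_i(w')-\hat\ell_{i,w}(\Phi(w'))\ge0,$$

*with equality exactly when $w=w'$ or $w=\tau_i(w')$.*

*Proof.* Let $\mathbf a_i=(1,i,\dots,i^{2b})$. For a batch $s$, let $\mathbf g_s$ be the coefficient vector of $1-2\prod_{j\in s}(X-j)^2$, and let $\mathbf g_I$ be that of the constant $1$. Then $\langle\mathbf a_i,\mathbf g_s\rangle$ equals $1$ if $i\in s$ and is at most $-1$ otherwise. In particular, the vectors $\mathbf g_s$ are distinct and nonzero.

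Fix $A>\max_s\|\mathbf g_s\|^2$. For $\beta>0$, define $\psi(\varnothing)=0$, $\psi(ws)=\psi(w)+\beta^{|w|}\mathbf g_s$ and $\Phi=(1,\psi,\|\psi\|^2)$. The expression

$$\ell_{i,w}(w')=A\beta^{|w|}\langle\mathbf a_i,\psi(w')-\psi(w)\rangle-\|\psi(w')-\psi(w)\|^2$$

is linear in $\Phi(w')$ and vanishes at $w'=w$. Let $\beta\to0$.

- If $ws$ is a prefix of $w'$, then $\beta^{-2|w|}\ell_{i,w}(w')\to A\langle\mathbf a_i,\mathbf g_s\rangle-\|\mathbf g_s\|^2$. This is positive if $i\in s$ and negative otherwise.
- If $w$ is not a prefix of $w'$, let $t<|w|$ be the length of their longest common prefix. Then $\beta^{-t}(\psi(w')-\psi(w))$ has a nonzero limit, so $\beta^{-2t}\ell_{i,w}(w')$ has a negative limit.

As $\mathcal W$ is finite, we can fix $\beta$ so small that all these signs hold. Then $\ell_{i,w}(w')$ vanishes only for $w=w'$, so $\Phi$ is injective. It is positive exactly when $w$ belongs to

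$$\mathcal A_i(w')=\{w:\ ws\text{ is a prefix of }w'\text{ for some }s\ni i\}.$$

Put $S_i(w')=\sum_w\max\{\ell_{i,w}(w'),0\}$. Let $\hat\ell_{i,w}$ be the sum of the forms $\ell_{i,w''}$ over $w''\in\mathcal A_i(w)\cup\{w\}$. Then $\hat\pi_i(w',w)\ge0$, with equality exactly when $\mathcal A_i(w)\cup\{w\}$ equals $\mathcal A_i(w')$ or $\mathcal A_i(w')\cup\{w'\}$. These two cases are $w=\tau_i(w')$ and $w=w'$. ∎

*Proof of Proposition 1.* A *node* is a pair $\omega=(j,w)$. For nodes $\omega=(j,w)$ and $\omega'=(j',w')$, write $\lambda=\sigma^j$ and $\lambda'=\sigma^{j'}$. Put $j^+=\max\{j+\xi(w),0\}$ if $w$ is complete, and $j^+=j$ otherwise.

**Step 1: penalties.** Let $\iota(w)=0$ if $w$ is empty or complete, and $\iota(w)=1$ otherwise. Define

$$\pi_i(\omega',\omega)=\begin{cases}(\lambda-\lambda')^2+\lambda'^2\hat\pi_i(w',w),&w'\ne\varnothing,\\[2pt] \lambda^2(1-\lambda'/\sigma^{j^+})^2+\lambda'^2\iota(w),&w'=\varnothing.\end{cases}$$

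This number is nonnegative. It vanishes exactly in the following cases:

$$\omega'=\omega;\qquad j'=j,\ w'\neq\varnothing,\ \tau_i(w')=w;\qquad w\text{ complete},\ \omega'=(j^+,\varnothing). \tag{12}$$

Otherwise it is at least $c_0\lambda^2$ for a constant $c_0>0$, because $\mathcal W$ is finite and $|1-\sigma^k|\ge1-\sigma$ for integers $k\ne0$.

Define $z(\omega')\in\mathbb R^{2b+6}$ by

$$z(\omega')=(\lambda',\lambda'^2\Phi(w'),0,0)\ \text{ if }w'\ne\varnothing,\qquad z(\omega')=(0,\mathbf 0,\lambda',\lambda'^2)\ \text{ if }w'=\varnothing.$$

Both formulas for $\pi_i$ have constant term $\lambda^2$ as polynomials in $\lambda'$. Hence $\pi_i(\omega',\omega)-\lambda'^2S_i(w')$ is an affine function of $z(\omega')$. Its coefficients are bounded uniformly in $\omega$, since $|j^+-j|\le\max|\xi|$.

**Step 2: tables.** A *table* is an $n$-tuple of nodes $(\omega_i)$. We need two kinds.

- For $w\ne\varnothing$, the *arrival table* of $\omega=(j,w)$ has entries $(j,\tau_i(w))$. Its *predecessor* is $(j,w^-)$, where $w=w^-s$. In addition, if $w$ is complete, the table with all entries $(j,w)$ is an arrival table of $(j^+,\varnothing)$, with predecessor $(j,w)$.
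- Suppose $w=\varnothing$ or $w=Is_1\cdots s_NI^t$ with $0\le t\le M$. A *waiting table* of $\omega=(j,w)$ is obtained from an arrival table of $\omega$ by replacing some, but not all, entries by $\omega$.

For any arrival or waiting table of $\omega$, (12) gives $\pi_i(\omega,\omega_i)=0$ for all $i$. We claim that if $\omega'\ne\omega$ and $\pi_i(\omega',\omega_i)=0$ for all $i$, then the table is an arrival table and $\omega'$ is its predecessor.

*Arrival at $w=w^-s$.* No entry is complete, so $j'=j$. Suppose $w'\ne w^-$. The indices in $s$ force $w'$ to have a prefix $w^-s'$ with $s'\supseteq s$. If $|w'|>|w|$, take $i$ in the last letter of $w'$. Otherwise take $i\in s'\setminus s$. In both cases $w'$ and $\tau_i(w')$ are longer than $\tau_i(w)$, contradicting (12).

*Arrival at $\varnothing$.* A complete word has no extension in $\mathcal W$, so (12) leaves only the predecessor.

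*Waiting at $w$ neither empty nor complete.* A replaced entry forces $j'=j$ and forces $wI$ to be a prefix of $w'$. Then $w'$ and $\tau_i(w')$ are longer than $\tau_i(w)$ for every $i$. Thus an unreplaced entry has a positive penalty.

*Waiting at a complete word.* A replaced entry forces $\omega'=(j^+,\varnothing)$. An unreplaced entry is neither empty nor complete, so its penalty is positive.

*Waiting at $\varnothing$.* An unreplaced entry forces $\omega'$ to be the complete node stored there. Since $\tau_i(w')\ne\varnothing$, a replaced entry has a positive penalty.

This proves the claim.

**Step 3: the problem.** Let $\mu_i'=\mu_i+\epsilon$ and $\hat a=a-\frac1n\sum_i\mu_i'$. We require

$$K-\Gamma(w)\ge1+\epsilon+|\hat a|\,(y(w)^2+1)\qquad\text{for all }w\in\mathcal W.$$

For a parameter $\Lambda>0$, put

$$y(\omega)=\lambda y(w),\qquad f(\omega)=\lambda^2(K-\Gamma(w)),\qquad k(\omega)=\tfrac{\hat a}2y(\omega)^2-f(\omega),$$

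$$t(\omega)=k(\omega)-\frac{\Lambda\lambda^2}n\sum_iS_i(w),\qquad x(\omega)=\big(y(\omega),\ \zeta z(\omega),\ \zeta t(\omega)\big)\in\mathbb R^{2b+8}.$$

Given $\Lambda$ and $\eta_0\in(0,1]$, we take $\zeta>0$ so small that the last $2b+7$ coordinates of every $x(\omega)$ form a vector of norm at most $\eta_0\lambda$. The condition on $K$ then yields

$$-k(\omega)\ge\lambda^2+\tfrac{|\hat a|}2\|x(\omega)\|^2. \tag{13}$$

The points $x(\omega)$ are distinct and nonzero, and they accumulate only at $0$. Let $\Omega$ be their closed convex hull, and let every $g_i$ equal $G=\frac a2\|\cdot\|^2+\chi_\Omega$.

By Step 1, there are affine functions $A_{i,\omega}$ on $\mathbb R^{2b+8}$, with uniformly bounded coefficients, such that

$$A_{i,\omega}(x(\omega'))=t(\omega')+\Lambda\lambda'^2S_i(w')-\Lambda\pi_i(\omega',\omega).$$

Define

$$h_i(x)=\frac{\mu_i'}2\|x\|^2+\sup_\omega\Big\{A_{i,\omega}(x)-\frac\epsilon2\|x-x(\omega)\|^2\Big\}.$$

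The function $h_i-\frac{\mu_i}2\|\cdot\|^2$ is a supremum of affine functions with bounded coefficients. Thus $h_i$ is finite and $\mu_i$-convex.

At the isolated point $x(\omega)$, the term indexed by $\omega$ exceeds all others by a positive margin. It therefore attains the supremum on a neighborhood. Consequently $h_i$ is quadratic there, and

$$\nabla h_i(x(\omega))=\mu_i'x(\omega)+\nabla A_{i,\omega},\qquad F(x(\omega))=\tfrac{\hat a}2\|x(\omega)\|^2-k(\omega).$$

In particular, $|F(x(\omega))-f(\omega)|\le\frac{|\hat a|}2\eta_0^2\lambda^2$. This proves b) for small $\eta_0$.

On $\Omega$, the function $F$ is bounded below by the continuous concave function

$$-\tfrac{|\hat a|}2\|x\|^2-\frac1n\sum_i\sup_\omega A_{i,\omega}(x).$$

By (13), this function is positive at every $x(\omega)$, so it is nonnegative on $\Omega$. This proves a).

**Step 4: the subproblems.** Let $(\omega_i)$ be an arrival or waiting table of $\omega$, and let $v=\frac1n\sum_i\nabla h_i(x(\omega_i))$. For every node $\omega'$,

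$$\langle ax(\omega)-v,\ x(\omega')-x(\omega)\rangle=\Theta(\omega')+\frac\Lambda n\sum_i\pi_i(\omega',\omega_i), \tag{14}$$

where

$$\Theta(\omega')=\Big\langle ax(\omega)-\frac1n\sum_i\mu_i'x(\omega_i),\ x(\omega')-x(\omega)\Big\rangle-k(\omega')+k(\omega).$$

We show that (14) is nonnegative. It follows that $x(\omega)$ is the unique minimizer of $G-\langle v,\cdot\rangle$.

The levels of the $\omega_i$ differ from $j$ by at most $\max|\xi|$. Hence (13) gives

$$\Theta(\omega')\ge\lambda'^2-c_1\lambda(\lambda+\lambda')\ge-c_2\lambda^2,$$

with constants independent of the nodes, of $\Lambda$ and of $\eta_0$. Choose $\Lambda$ so that $\Lambda c_0\sigma^{2\max|\xi|}\ge nc_2$. Then (14) is nonnegative whenever some penalty is positive.

By Step 2, it remains to consider the predecessor $\omega'$ of an arrival table. Write $y=y(\omega)$, $y'=y(\omega')$ and $y_i=y(\omega_i)$. Up to an error of at most $c_3\eta_0^2\lambda^2$, with another uniform constant $c_3$, the number $\Theta(\omega')$ equals

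$$\frac1n\sum_i\mu_i'(y-y_i)(y'-y)-\frac{\hat a}2(y'-y)^2+f(\omega')-f(\omega). \tag{15}$$

If $w\ne\varnothing$, the definition of $\Gamma$ gives

$$f(\omega')-f(\omega)=\frac a2(y-y')^2+\frac1{2n}\sum_i\mu_i'\big[(y-y_i)^2-(y'-y_i)^2\big]+\epsilon\lambda^2,$$

so (15) equals $\epsilon\lambda^2$. If $w=\varnothing$, then $y=y'=y_i=0$ and $j\ge j'+\xi(w')$. By (11), expression (15) is then at least $\epsilon\lambda'^2\ge\epsilon\sigma^{2\max|\xi|}\lambda^2$. In both cases $\Theta(\omega')>0$ once $\eta_0$ is small.

**Step 5: the run.** The table with all entries $(j,\varnothing)$ is the arrival table of $(j,I)$. At $w=Is_1\cdots s_k$ with $k<N$, drawing $s$ changes the arrival table of $(j,w)$ into that of $(j,ws)$.

At each later node of the round, drawing a batch produces either a waiting table or the table whose entries all equal the current node. The latter is an arrival table of the next node listed in d). By Step 4, this proves d).

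Finally, let $w$ be a prefix of a complete word and $\omega=(j,w)$. The table with all entries $\omega$ is an arrival table of $(j,wI)$, or of $(j^+,\varnothing)$ if $w$ is complete. By Step 4, the unique minimizer of $G-\langle\nabla H(x(\omega)),\cdot\rangle$ differs from $x(\omega)$. Thus $x(\omega)$ is not critical, which completes c). ∎
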